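# On a short derivation of the spike and slab Pitman–Yor partition probabilities

Claude

*Autonomous unpublished manuscript*

## Summary

A sample from a Pitman–Yor process induces a random partition whose law has a product form when the base measure is diffuse. This form is in general lost when the base measure mixes one point mass with a diffuse distribution, and the formula that replaces it is due to Canale et al. (2017). Existing proofs either pass through completely random measures or sum over the latent subdivisions of the cluster located at the atom. In this paper we show that neither device is needed. A further observation falls on the atom exactly when it falls nowhere else, so the observations at the atom can be added one at a time, by subtraction. The formula then follows from a three-line induction. The initial case, which amounts to Pitman's sampling formula, is derived from the first break of the stick. The proof is thus self-contained, and it covers every discount parameter $\sigma\in[0,1)$ and every $\theta>-\sigma$.

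*Some key words:* Addition rule; Generalized factorial coefficient; Pitman–Yor process; Random partition; Spike and slab base measure; Stick-breaking.

## 1. Introduction

Spike and slab distributions (Mitchell & Beauchamp, 1988) are a standard way of giving positive prior probability to one distinguished value. In Bayesian nonparametrics they appear as base measures of the form

$$P_0=\zeta\,\delta_{x_0}+(1-\zeta)P^*, \tag{1}$$

where $\zeta\in[0,1]$ and $P^*$ is diffuse. Inference on clustering then calls for the law of the partition generated by the ties in a sample. For the Pitman–Yor process (Perman et al., 1992; Pitman & Yor, 1997) with $\zeta=0$, this law was found by Pitman (1995). Its extension to (1) is Theorem 1 of Canale et al. (2017), on which their predictive distributions and Gibbs sampler rest.

Two routes to that theorem are available. Canale et al. (2017) represent the process through a change of measure of a stable completely random measure, differentiate its Laplace transform and integrate out an auxiliary variable; see also James et al. (2006), Sangalli (2006) and Canale et al. (2023) for normalized random measures. The second route, the simplest known to us, is that of Bassetti & Ladelli (2019). They view the observed partition as a coarsening of a latent partition governed by Pitman's formula, enumerate the compatible refinements, and evaluate the resulting sum by an identity for generalized Stirling numbers. Latent subdivisions of the same kind were used for discrete base measures by Teh (2006) and Buntine & Hutter (2010).

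The present paper gives a proof in which the cluster at $x_0$ is never subdivided. Its starting point is the addition rule for partition probabilities (Pitman, 1995). Once the cluster at $x_0$ is distinguished from the others, exactly one term of the rule enlarges it. Solving for that term determines every partition probability from those of the samples that avoid $x_0$. The closest precedent is in Canale et al. (2023, § 4), who deduce recursions for the normalized stable and inverse Gaussian processes from the fact that their predictive distributions have total mass one. There the recursions are consequences of a partition law already obtained by other means. Here the order is reversed, and the total mass condition yields the law.

We also prove the initial case directly from the definition of the process, so that no cited result enters the argument. The formulae themselves are known, and our contribution is their derivation. Both proofs are given in full in the Appendix.

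## 2. Preliminaries on samples that avoid the spike

Let $P_0$ be as in (1) on a Polish space $\mathbb X$, and let $\sigma\in[0,1)$ and $\theta>-\sigma$. We write $\tilde P\sim\mathrm{PY}(\sigma,\theta;P_0)$ if

$$\tilde P=\sum_{j\geqslant1}V_j\prod_{r<j}(1-V_r)\,\delta_{Z_j}, \tag{2}$$

where the variables $V_j\sim\mathrm{Be}(1-\sigma,\theta+j\sigma)$ and $Z_j\sim P_0$ are all independent. Given $\tilde P$, the observations $X_1,X_2,\ldots$ are independent with law $\tilde P$. The exchangeable partition probability function $\Pi_k^{(n)}(n_1,\ldots,n_k)$ is the probability that the ties among $X_1,\ldots,X_n$ produce a prescribed partition with cluster sizes $n_1,\ldots,n_k$.

It is convenient to record also which observations equal $x_0$. Let $m\geqslant0$, let $\boldsymbol n=(n_1,\ldots,n_h)$ be a possibly empty vector of positive integers, and put $n=m+n_1+\cdots+n_h$. Split $\{1,\ldots,n\}$ into sets $C_0,C_1,\ldots,C_h$ of sizes $m,n_1,\ldots,n_h$, and define

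$$q_m(\boldsymbol n)=\mathrm{pr}(X_i=x_0\text{ exactly for }i\in C_0,\text{ and the other clusters are }C_1,\ldots,C_h),$$

with $q_0(\varnothing)=1$. By exchangeability, the choice of the sets is immaterial.

Write $(a)_r=a(a+1)\cdots(a+r-1)$, with empty products and $0^0$ equal to one, and set

$$w(\boldsymbol n)=(1-\zeta)^h\prod_{\ell=1}^h(1-\sigma)_{n_\ell-1},\qquad v_{n,k}=\frac{\prod_{r=1}^{k-1}(\theta+r\sigma)}{(\theta+1)_{n-1}}\quad(1\leqslant k\leqslant n). \tag{3}$$

We also put $v_{0,0}=1$ and $v_{n,0}=0$ for $n\geqslant1$. Since $\theta+n=(n-k\sigma)+(\theta+k\sigma)$,

$$v_{n,k}=(n-k\sigma)\,v_{n+1,k}+v_{n+1,k+1} \tag{4}$$

for $1\leqslant k\leqslant n$, and (4) is trivially true for $n=k=0$. Finally, define the generalized Stirling numbers (Hsu & Shiue, 1998) by $S(0,i)=\mathbb 1(i=0)$, $S(m,-1)=0$ and

$$S(m+1,i)=(m-i\sigma)\,S(m,i)+S(m,i-1)\qquad(m,i\geqslant0). \tag{5}$$

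In particular, $S(m,i)=0$ if $i>m$ or if $i=0<m$. The pairing of (4) with (5) is familiar from the theory of Gibbs partitions; see Gnedin & Pitman (2006).

The following result deals with samples in which $x_0$ does not appear.

**Proposition 1.** *Let $\tilde P\sim\mathrm{PY}(\sigma,\theta;P_0)$, with $\sigma\in[0,1)$, $\theta>-\sigma$ and $P_0$ as in (1). For $n=n_1+\cdots+n_h$,*

$$q_0(\boldsymbol n)=w(\boldsymbol n)\,v_{n,h}. \tag{6}$$

This is the formula of Pitman (1995) multiplied by $(1-\zeta)^h$, and it is immediate if that formula is granted. Indeed, up to a null set, the event in question occurs when the terms of (2) selected by the observations group them into $C_1,\ldots,C_h$, and the $h$ selected locations differ from $x_0$. The first condition has the probability given by Pitman's formula. Given the selected terms, the second has probability $(1-\zeta)^h$. The proof in the Appendix does not assume Pitman's formula.

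## 3. Partition probabilities in the presence of the spike

We can now state the main result, whose second part is Theorem 1 of Canale et al. (2017). It involves the generalized factorial coefficients (Charalambides, 2005)

$$\mathscr C(m,i;\sigma)=\sum_{r=0}^i\frac{(-1)^r(-r\sigma)_m}{r!\,(i-r)!}.$$

**Theorem 1.** *Let $\tilde P\sim\mathrm{PY}(\sigma,\theta;P_0)$, with $\sigma\in[0,1)$, $\theta>-\sigma$ and $P_0$ as in (1).*

(i) *For every $m\geqslant0$ and every $\boldsymbol n=(n_1,\ldots,n_h)$, with $n=m+n_1+\cdots+n_h$,*

$$q_m(\boldsymbol n)=w(\boldsymbol n)\sum_{i=0}^m\zeta^i\,S(m,i)\,v_{n,h+i}. \tag{7}$$

(ii) *If $\sigma\in(0,1)$, then for all positive integers $n_1,\ldots,n_k$ with sum $n$,*

$$\begin{aligned}\Pi_k^{(n)}(n_1,\ldots,n_k)={}&(1-\zeta)^k\,\frac{\prod_{r=1}^{k-1}(\theta+r\sigma)}{(\theta+1)_{n-1}}\prod_{j=1}^k(1-\sigma)_{n_j-1}\\&+(1-\zeta)^{k-1}\,\frac{\prod_{r=1}^{k-2}(\theta+r\sigma)}{(\theta+1)_{n-1}}\sum_{j=1}^k\,\prod_{\ell\neq j}(1-\sigma)_{n_\ell-1}\sum_{i=1}^{n_j}\zeta^i\Bigl(\frac\theta\sigma+k-1\Bigr)_i\mathscr C(n_j,i;\sigma).\end{aligned} \tag{8}$$

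*When $k=1$, the product $\prod_{r=1}^{-1}(\theta+r\sigma)$ stands for $1/\theta$, which is cancelled against the first factor of $(\theta/\sigma)_i$ before evaluation at $\theta=0$.*

*Remark* 1. The convention for $k=1$ is implicit in Canale et al. (2017), and agrees with the last display of their proof. It is needed because reading the product as one would give $\Pi_1^{(1)}(1)=1-\zeta+\zeta\theta$.

The idea of the proof is contained in one identity. Observation $n+1$ either equals $x_0$, joins one of the $h$ other clusters, or takes a new value different from $x_0$. The probabilities of these extensions add up to $q_m(\boldsymbol n)$, so that

$$q_{m+1}(\boldsymbol n)=q_m(\boldsymbol n)-\sum_{\ell=1}^hq_m(\boldsymbol n+\boldsymbol e_\ell)-q_m(\boldsymbol n,1). \tag{9}$$

Here $\boldsymbol n+\boldsymbol e_\ell$ has $n_\ell+1$ in place of $n_\ell$, and $(\boldsymbol n,1)$ has an additional cluster of size one. Every term on the right has only $m$ observations at the spike. Hence (6) and (9) determine all the $q_m$. The coefficients in (7) need not be known in advance, since carrying out the subtraction produces their recursion (5).

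## 4. Illustration

### 4·1. *Two observations*

The mechanism is already visible for $n\leqslant2$. Proposition 1 gives

$$q_0(1)=1-\zeta,\qquad q_0(2)=(1-\zeta)\frac{1-\sigma}{\theta+1},\qquad q_0(1,1)=(1-\zeta)^2\frac{\theta+\sigma}{\theta+1}.$$

By (9), $q_1(\varnothing)=1-q_0(1)=\zeta$, and then

$$\begin{aligned}q_1(1)&=q_0(1)-q_0(2)-q_0(1,1)=\zeta(1-\zeta)\frac{\theta+\sigma}{\theta+1},\\ q_2(\varnothing)&=q_1(\varnothing)-q_1(1)=\zeta\,\frac{1-\sigma}{\theta+1}+\zeta^2\,\frac{\theta+\sigma}{\theta+1}.\end{aligned}$$

In the latent approach, the last two summands correspond to the two partitions of a pair of observations at $x_0$. Here they arise without those partitions being introduced.

### 4·2. *Comparison with earlier proofs*

The argument of Bassetti & Ladelli (2019, Propositions 1, 3 and 5) is designed for general species sampling models and general base measures, a scope that we do not claim. Even when specialized to (8), it has three components: Pitman's formula, a decomposition over all partitions of the cluster at $x_0$, and the quoted Bell polynomial identity

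$$\sum_{\{B_1,\ldots,B_i\}}\ \prod_{r=1}^i(1-\sigma)_{|B_r|-1}=S(m,i),$$

where the sum runs over the partitions of $\{1,\ldots,m\}$ into $i$ sets. Our proof replaces the second and third components by (9). It involves no sum over partitions, and needs neither this identity nor a generating function.

As for the first component, an elementary derivation from (2) was given by Lawless & Arbel (2019), extending the work of Miller (2019) on the Dirichlet process. They compute the joint law of the indices of the selected terms, and then sum over the orderings of the clusters and over the gaps between occupied indices. Conditioning on the first stick avoids both summations. This conditioning is a classical device, found in the distributional equation of Sethuraman (1994) and in the regenerative compositions of Gnedin & Pitman (2005). It leaves a beta moment as the only integral to be evaluated between the definition (2) and the formula (8).

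## Appendix

### *Proof of Proposition 1*

We show the dependence on $\theta$ by a superscript and use induction on $h$, for all $\theta>-\sigma$ at once. The case $h=0$ holds by definition, so let $h\geqslant1$.

By (2), $\tilde P=V_1\delta_{Z_1}+(1-V_1)\tilde P'$, where $\tilde P'\sim\mathrm{PY}(\sigma,\theta+\sigma;P_0)$ is independent of $(V_1,Z_1)$. We may therefore generate the sample as follows. Given $V_1$, put each index in a set $B$ independently with probability $V_1$. Set $X_i=Z_1$ for $i\in B$ and $X_i=X_i'$ otherwise, where $(X_i')$ is a sample from $\tilde P'$. Then $B$, $Z_1$ and $(X_i')$ are independent, and $B$ equals a prescribed set of size $r$ with probability

$$E\{V_1^r(1-V_1)^{n-r}\}=\frac{(1-\sigma)_r(\theta+\sigma)_{n-r}}{(\theta+1)_n}.$$

Since $P^*$ is diffuse, on $\{Z_1\neq x_0\}$ the point $Z_1$ almost surely differs from every $X_i'$. Up to a null set, the event defining $q_0(\boldsymbol n)$ thus occurs in one of two ways. Either $B$ is empty and the $X_i'$ form all $h$ clusters away from $x_0$, or $B=C_\ell$ for some $\ell$, $Z_1\neq x_0$ and the remaining $X_i'$ form the other $h-1$ clusters away from $x_0$. Writing $\boldsymbol n_{-\ell}$ for $\boldsymbol n$ with $n_\ell$ deleted, we obtain

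$$q_0^\theta(\boldsymbol n)=\frac{(\theta+\sigma)_n}{(\theta+1)_n}\,q_0^{\theta+\sigma}(\boldsymbol n)+(1-\zeta)\sum_{\ell=1}^h\frac{(1-\sigma)_{n_\ell}(\theta+\sigma)_{n-n_\ell}}{(\theta+1)_n}\,q_0^{\theta+\sigma}(\boldsymbol n_{-\ell}). \tag{A1}$$

The right-hand side of (6) satisfies the same equation. Indeed, (3) gives

$$(1-\zeta)(1-\sigma)_{n_\ell}\,w(\boldsymbol n_{-\ell})=(n_\ell-\sigma)\,w(\boldsymbol n),\qquad(\theta+\sigma)_a\,v^{\theta+\sigma}_{a,b}=\prod_{r=1}^b(\theta+r\sigma),$$

the latter for $1\leqslant b\leqslant a$ and for $a=b=0$. Substitution into the right-hand side of (A1) therefore yields

$$w(\boldsymbol n)\,\frac{\prod_{r=1}^{h-1}(\theta+r\sigma)}{(\theta+1)_n}\Bigl\{\theta+h\sigma+\sum_{\ell=1}^h(n_\ell-\sigma)\Bigr\}=w(\boldsymbol n)\,v^\theta_{n,h},$$

because the expression in braces equals $\theta+n$.

Let $d(\theta)=|q_0^\theta(\boldsymbol n)-w(\boldsymbol n)v^\theta_{n,h}|$. When the two equations are subtracted, the sums over $\ell$ cancel by the induction hypothesis, leaving

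$$d(\theta)=\frac{(\theta+\sigma)_n}{(\theta+1)_n}\,d(\theta+\sigma)\leqslant\Bigl(1-\frac{1-\sigma}{\theta+1}\Bigr)d(\theta+\sigma).$$

For $t>0$ one has $0\leqslant v^t_{n,h}\leqslant1$, and so $d(t)\leqslant1+w(\boldsymbol n)$. Iterating $J\geqslant1$ times gives

$$d(\theta)\leqslant\{1+w(\boldsymbol n)\}\prod_{j=0}^{J-1}\Bigl(1-\frac{1-\sigma}{\theta+1+j\sigma}\Bigr).$$

The product tends to zero as $J\to\infty$, since $\sum_j(\theta+1+j\sigma)^{-1}=\infty$. Hence $d(\theta)=0$. $\square$

### *Proof of Theorem 1*

(i) We use induction on $m$, for all $\boldsymbol n$ at once. The case $m=0$ is Proposition 1. Assume (7) for some $m$, and let $n=m+n_1+\cdots+n_h$. By (3),

$$\sum_{\ell=1}^hw(\boldsymbol n+\boldsymbol e_\ell)=\sum_{\ell=1}^h(n_\ell-\sigma)\,w(\boldsymbol n)=(n-m-h\sigma)\,w(\boldsymbol n),\qquad w(\boldsymbol n,1)=(1-\zeta)\,w(\boldsymbol n).$$

Applying (9), (4) and (5), in that order, we find

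$$\begin{aligned}q_{m+1}(\boldsymbol n)&=w(\boldsymbol n)\sum_{i=0}^m\zeta^iS(m,i)\bigl\{v_{n,h+i}-(n-m-h\sigma)\,v_{n+1,h+i}-(1-\zeta)\,v_{n+1,h+i+1}\bigr\}\\&=w(\boldsymbol n)\sum_{i=0}^m\zeta^iS(m,i)\bigl\{(m-i\sigma)\,v_{n+1,h+i}+\zeta\,v_{n+1,h+i+1}\bigr\}\\&=w(\boldsymbol n)\sum_{i=0}^{m+1}\zeta^iS(m+1,i)\,v_{n+1,h+i}.\end{aligned}$$

The only term not covered by (4) has $h=i=0$ and $m=n>0$, and it vanishes because $S(m,0)=0$. This proves (7).

(ii) At most one cluster is located at $x_0$, so that, with $\boldsymbol n=(n_1,\ldots,n_k)$,

$$\Pi_k^{(n)}(\boldsymbol n)=q_0(\boldsymbol n)+\sum_{j=1}^kq_{n_j}(\boldsymbol n_{-j})=w(\boldsymbol n)\,v_{n,k}+\sum_{j=1}^kw(\boldsymbol n_{-j})\sum_{i=1}^{n_j}\zeta^iS(n_j,i)\,v_{n,k-1+i}. \tag{A2}$$

This holds for every $\sigma\in[0,1)$, including the Dirichlet case. For $\sigma>0$ it remains only to match the notation of (8). The binomial theorem gives $\mathscr C(0,i;\sigma)=\mathbb 1(i=0)$. Inserting $(-r\sigma)_{m+1}=(-r\sigma)_m\{(m-i\sigma)+(i-r)\sigma\}$ in the definition of $\mathscr C$ gives

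$$\mathscr C(m+1,i;\sigma)=(m-i\sigma)\,\mathscr C(m,i;\sigma)+\sigma\,\mathscr C(m,i-1;\sigma),$$

where $\mathscr C(m,-1;\sigma)=0$. Comparison with (5) shows that $\mathscr C(m,i;\sigma)=\sigma^iS(m,i)$. Moreover, for $i\geqslant1$ and with the stated convention when $k=1$,

$$v_{n,k-1+i}=\frac{\prod_{r=1}^{k-2}(\theta+r\sigma)}{(\theta+1)_{n-1}}\;\sigma^i\Bigl(\frac\theta\sigma+k-1\Bigr)_i.$$

With these two substitutions, (A2) is (8). $\square$
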